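# The MMVAE+ objective identifies variation in surjective data only with three or more modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

When one class label stands for many datapoints, mixture-of-experts variational autoencoders (VAEs) tend to generate the class mean. The standard remedy, MMVAE+, adds private latent variables. We determine every distribution that its asymptotically optimal models can generate as the decoder noise vanishes. The answer is given by a finite convex program that sees the pairing of the data only through conditional means. The class-conditional distributions are recovered if all modalities carry the same label and any two classes differ in mean in three modalities. With two modalities, every coupling of the marginals is optimal. With more, a vanishing fraction of mispaired data can leave generation arbitrary. Finally, no continuous loss on one generated sample can enforce variation, whereas two samples suffice and tolerate mispairing.

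## 1 Introduction

A label, an attribute or a caption usually fits many images. Wolff et al. (2022) call such data *surjective*. They prove that, within a class, the cross-modal reconstruction term of the MMVAE (Shi et al., 2019) is maximized by a constant decoder. For a Gaussian likelihood this decoder outputs the class mean. They end by asking which models avoid this failure, and how robust those models are.

The main answer so far is MMVAE+ (Palumbo et al., 2023). Each modality receives a private latent variable. For an unobserved modality, this variable is drawn from a learned auxiliary distribution during training and from the prior at test time. Later models keep this device (Palumbo et al., 2024; Vo et al., 2026a), but the evidence that it restores variation is experimental.

Related work addresses neighbouring questions. Daunhawer et al. (2022) observe that mixture-based models lose coherence when shared content cannot be predicted in expectation. Märtens and Yau (2024) show experimentally that private variation can crowd out shared content. Vo et al. (2026b) give guarantees for separating shared from private representations. Yeo et al. (2026) analyze a non-mixture objective under a realizability assumption. We know of no description of what the full MMVAE+ objective makes a model generate.

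Theorem 1 gives this description in the low-noise limit, without assuming realizability. Theorem 2 turns it into a necessary and sufficient condition for recovering the class-conditional distributions. Theorem 3 shows that the remaining failures cannot all be cured by another single-sample loss, and gives a two-sample objective that is consistent and robust.

## 2 Method

**Data.** Let $X=(X_1,\dots,X_M)\sim P$ with $M\ge2$ and marginals $P_m$. The subscript $-m$ deletes coordinate $m$. We assume throughout that:

- the support $\mathcal M_m$ of $P_m$ is a compact subset of an embedded $C^1$ submanifold of $\mathbb R^{d_m}$ of dimension $k_m$, where $2\le k_m\le d_m$;
- $P_m$ has a bounded density with respect to volume on this manifold.

We write $\operatorname{Ent}(X_m)$ for the corresponding differential entropy. Fix closed balls $\mathcal X_m$ containing $\mathcal M_m$ in their interiors, and put $\mathcal X=\prod_m\mathcal X_m$.

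The data are *surjective* if there are finite-valued labels $Y_m=Y_m(X_m)$ with
$$P=\sum_{y_1,\dots,y_M}\pi(y_1,\dots,y_M)\bigotimes_m P_m(\cdot\mid Y_m=y_m).$$
The label law $\pi$ is arbitrary, and the model is not told the labels. Surjective data have a *common label* if the $Y_m$ determine one another. This is how MNIST-SVHN and PolyMNIST are paired (Shi et al., 2019; Sutter et al., 2021). A discrete label modality is covered after dequantization.

**Model.** There is a shared latent $g$ and there are private latents $w_m$, all with independent standard normal priors. Their dimensions are positive and satisfy $\dim g+\dim w_m\ge k_m$. The encoders $q_m(g|x_m)$ and $q_m(w_m|x_m)$ are diagonal Gaussians. The decoders are
$$p(x_m|g,w_m)=\mathcal N\big(x_m;\mu_m(g,w_m),\sigma^2I\big),\qquad \mu_m(g,w_m)\in\mathcal X_m .$$
The auxiliary distributions $r_m$ are centred Gaussians with learned variances. Encoder parameters and decoder means range over all measurable maps.

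With the mixture posterior $q(g|x)=\frac1M\sum_m q_m(g|x_m)$, MMVAE+ maximizes
$$L=\frac1M\sum_m\mathbb E\log\frac{p(g)\,p(w_m)\,p(X_m|g,w_m)\prod_{n\ne m}p(X_n|g,\tilde w_n)}{q(g|X)\,q_m(w_m|X_m)}.\tag{1}$$
In term $m$, the pair $(g,w_m)$ is drawn from encoder $m$, and $\tilde w_n\sim r_n$.

To generate from $x_m$, one draws $g\sim q_m(\cdot|x_m)$ and draws each $w_n$ from its prior. Let $K_m(\cdot|x_m)$ be the law of the output $\xi_{-m}=(\mu_n(g,w_n))_{n\ne m}$. Let $T_m$ be the law of $(X_m,\xi_{-m})$ on $\mathcal X$.

A sequence of models with $\sigma\to0$ is *optimal* if its objective is within $o(1)$ of the supremum at the same $\sigma$. It is *deterministic* if $\mathbb E\operatorname{tr}\operatorname{Cov}K_m(\cdot|X_m)\to0$ for all $m$. An *optimal limit* is a weak limit of $(T_1,\dots,T_M)$ along an optimal sequence. A weight $\beta$ on the prior and posterior terms only replaces $\sigma^2$ by $\beta\sigma^2$.

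**Decomposition.** Put $A_m=(A_{mn})_{n\neq m}=\mathbb E[X_{-m}|X_m]$, a function of $X_m$. With latents drawn as in term $m$ of (1), define
$$\begin{aligned}
U_m&=\mathbb E\,\mathrm{KL}\big(q_m(g,w_m|X_m)\,\|\,p(g,w_m)\big)+\frac{\mathbb E|X_m-\mu_m(g,w_m)|^2}{2\sigma^2}+\frac{k_m}2\log(2\pi\sigma^2)-\operatorname{Ent}(X_m),\\
V_m&=\frac1{2\sigma^2}\sum_{n\ne m}\mathbb E|A_{mn}-\mu_n(g,\tilde w_n)|^2,\\
\mathrm{JS}&=\frac1M\sum_m\mathbb E\,\mathrm{KL}\big(q_m(g|X_m)\,\|\,q(g|X)\big)\in[0,\log M].
\end{aligned}$$
Up to a constant, $-U_m$ is the unimodal bound $\mathrm{ELBO}_m$. Lemma 2 in App. A shows that $U_m\ge-o(1)$ uniformly over models.

In term $m$, the pair $(g,\tilde w_n)$ is independent of $X_n$ given $X_m$. Expanding the squares therefore gives
$$L=B_\sigma-\frac1M\sum_m(U_m+V_m)+\mathrm{JS}.\tag{2}$$
With $d=\sum_n d_n$, the model-independent constant is
$$B_\sigma=-\frac1M\sum_m\Big(\operatorname{Ent}(X_m)+\frac{d-k_m}2\log(2\pi\sigma^2)+\frac{\mathbb E|X_{-m}-A_m|^2}{2\sigma^2}\Big).$$

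**A convex program.** For surjective data, the law $\nu_m$ of $A_m$ has finite support. Let $\mathcal H_n$ be the set of values of the $A_{mn}$ over all $m\ne n$, and let $\mathcal H=\prod_n\mathcal H_n$. Modality $m$ *uses* a point $h$ of this grid if $\nu_m(h_{-m})>0$. For a law $\rho$ on $\mathcal H$ with marginals $\rho_{-m}$, put
$$\Gamma(\rho)=\frac1M\sum_m\mathrm{KL}(\nu_m\,\|\,\rho_{-m}),\qquad\Gamma^*=\min_\rho\Gamma(\rho).$$
A law $R$ of $(H,\xi)\in\mathcal H\times\mathcal X$ is *admissible* if the law of $H$ minimizes $\Gamma$ and
$$R(\xi_m\in\cdot\mid H_{-m}=a)=P(X_m\in\cdot\mid A_m=a)\quad\text{whenever }\nu_m(a)>0.\tag{3}$$
Every minimizer $\rho$ has a *canonical* admissible law. Given $H=h$, draw the $\xi_m$ independently. Draw $\xi_m$ from $P_m(\cdot|A_m=h_{-m})$ if $m$ uses $h$, and set it to a fixed point otherwise.

**Theorem 1.** *For surjective data,*
$$\sup L=B_\sigma+\log M-\Gamma^*+o(1)\qquad(\sigma\to0).$$
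*A tuple $(T_1,\dots,T_M)$ is an optimal limit if and only if, for some admissible $R$,*
$$T_m=\sum_a\nu_m(a)\,R(\xi\in\cdot\mid H_{-m}=a)\qquad\text{for all }m.\tag{4}$$
*Every optimal limit is attained by a deterministic optimal sequence.*

The proof rests on the following lemma, proved in Apps. A and B. A *configuration* is a tuple $(R,R_1,\dots,R_M)$ of laws on $\mathcal H\times\mathcal X$ such that $(H_{-m},\xi_m)$ under $R_m$ is distributed as $(A_m,X_m)$. Its *cost* is $\frac1M\sum_m\mathrm{KL}(R_m\|R)$.

**Lemma 1.**

*(a) Let $\sigma\to0$ along a sequence of models with $\sum_m(U_m+V_m)$ bounded. There is a configuration of cost at most $\liminf\frac1M\sum_mU_m$ such that, along a subsequence, each $T_m$ converges to the $\xi$-marginal of $R_m$.*

*(b) For every configuration of finite cost there is a deterministic family of models, one for each $\sigma$, such that each $T_m$ converges to the $\xi$-marginal of $R_m$. Moreover $\limsup\frac1M\sum_mU_m$ is at most the cost, $V_m\to0$, and $\mathrm{JS}\to\log M$.*

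*(c) Both statements hold without surjectivity once $H$, $A_m$, $V_m$ and $\mathrm{JS}$ are deleted from them.*

(Proof of Theorem 1) Let $\rho$ be the law of $H$ under $R$. By the chain rule, the cost of a configuration is
$$\Gamma(\rho)+\frac1M\sum_m\sum_a\nu_m(a)\,\mathrm{KL}\big(R_m(\cdot|H_{-m}=a)\,\|\,R(\cdot|H_{-m}=a)\big).$$
The least cost is thus $\Gamma^*$. It is attained exactly when $R$ is admissible and $R_m=\sum_a\nu_m(a)R(\cdot|H_{-m}=a)$.

By (2) and Lemma 1(b), each admissible $R$ gives a deterministic family with limit (4) and with $L\ge B_\sigma+\log M-\Gamma^*-o(1)$.

Since $\mathrm{JS}\le\log M$, every optimal sequence then has $\frac1M\sum_m(U_m+V_m)\le\Gamma^*+o(1)$. Lemma 1(a) and $V_m\ge0$ give the reverse inequality up to $o(1)$. This proves the formula for $\sup L$, and hence the optimality of the families above. It also shows that every optimal limit comes from a configuration of least cost. ∎

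Intuitively, the auxiliary distribution acts as a switch. A decoder that can tell $r_n$ from the prior outputs a conditional mean $H_n$ under the former and a realistic sample $\xi_n$ under the latter. The collapse found by Wolff et al. still occurs, but in an output that is discarded at test time. Experts $m$ and $m'$ are then tied together only by the outputs $H_n$ that both must predict, namely those with $n\notin\{m,m'\}$. This is why a third modality matters.

Call MMVAE+ *class-consistent* for $P$ if every optimal limit satisfies
$$T_m\big(\xi_n\in\cdot\mid Y_m(\xi_m)=y\big)=P(X_n\in\cdot\mid Y_m=y)$$
for all $m\ne n$ and all labels $y$ of positive probability. This requires the correct class together with all of its variation.

**Theorem 2.** *For surjective data, MMVAE+ is class-consistent if and only if*

*(i) the variables $Y_1,\dots,Y_M,A_1,\dots,A_M$ all determine one another, and*

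*(ii) exactly one law $\rho$ on $\mathcal H$ has $\rho_{-m}=\nu_m$ for all $m$.*

*Both conditions hold if there is a common label and any two classes differ in mean in at least three modalities. They never both hold if $M=2$ and there is more than one class.*

(Proof) Under (i), write $Y$ for the common label and $b(y)=\mathbb E[X|Y=y]$. Then $A_m=b(Y)_{-m}$. So $\Gamma^*=0$, the law of $b(Y)$ is a minimizer, and the minimizers are exactly the laws in (ii).

If (ii) also holds, then $H$ is distributed as $b(Y)$, and each $H_{-m}$ determines $H$. Equations (3) and (4) then give class-consistency.

Conversely, assume class-consistency. Let $\rho$ be any minimizer and let $R$ be its canonical law. By Theorem 1, no admissible change of $R$ can alter a class-conditional law of $\xi_n$ under $T_m$. We use this three times.

1. *Every atom $h$ of $\rho$ is used by every modality.* Some $m$ uses $h$, since otherwise deleting $h$ and renormalizing would lower $\Gamma$. If $n$ did not use $h$, we could change the law of $\xi_n$ at $h$ freely. This would change the law of $\xi_n$ under $T_m$.

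2. *Distinct atoms $h,h'$ have $h_{-n}\ne h'_{-n}$ for every $n$.* Otherwise $\xi_n$ has the same atomless law $Q$ at both. Choose $f$ with values $\pm1$ and $\int f\,dQ=0$. For small $\kappa>0$, use $(1+\kappa f/\rho(h))Q$ at $h$ and $(1-\kappa f/\rho(h'))Q$ at $h'$. This preserves (3). For $m\neq n$ we have $h'_{-m}\ne h_{-m}$, so the law of $\xi_n$ given $A_m=h_{-m}$ changes.

3. *$A_m$ determines $Y_m$.* Otherwise a label $y$ shares its value $a$ of $A_m$ with another label. Take the atom $h$ with $h_{-m}=a$, some $n\neq m$, and $f$ as above. Multiply the law of $\xi$ at $h$ by
$$1+f(\xi_n)\big(\mathbf 1[Y_m(\xi_m)=y]-P(Y_m=y|A_m=a)\big).$$
This preserves the law of each single modality at $h$, but changes the law of $\xi_n$ given label $y$.

By steps 1 and 2, an input with $A_m=h_{-m}$ generates $\xi_n\sim P_n(\cdot|A_n=h_{-n})$. Class-consistency therefore gives
$$P(A_n=h_{-n}\mid A_m=h_{-m})=1\qquad\text{for every atom }h.$$
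Together with step 3, this proves (i). It also shows that $h_{-m}=b(y)_{-m}$ implies $h_{-n}=b(y)_{-n}$, and so $h=b(y)$. Every minimizer is thus the law of $b(Y)$, which proves (ii).

Now suppose that there is a common label and that class means differ in three modalities. Then (i) holds. An atom $h$ of a law in (ii) has $h_{-1}=b(y)_{-1}$ and $h_{-2}=b(y')_{-2}$ for some $y,y'$. These two classes agree in mean outside modalities 1 and 2. Hence $y=y'$ and $h=b(y)$, which proves (ii).

If $M=2$ and (i) holds with several classes, then $\nu_1$ and $\nu_2$ are nondegenerate. They have more than one coupling, so (ii) fails. ∎

Even under Theorem 2, the objective enforces variation only across the inputs of a class. By Theorem 1, a single input may still generate a single output. One could try to prevent this by scoring the test-time samples directly.

Let $\xi_{-m},\xi'_{-m}$ be independent draws from $K_m(\cdot|X_m)$. For continuous losses $\ell_m$ and a weight $\lambda>0$, none depending on $\sigma$, put
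$$\begin{aligned}
L^{(1)}&=\frac1M\sum_m\Big(\mathrm{ELBO}_m-\mathbb E\,\ell_m(X,\xi_{-m})\Big),\\
L^{(2)}&=\frac1M\sum_m\Big(\mathrm{ELBO}_m-\lambda\,\mathbb E\big[\,|\xi_{-m}-X_{-m}|+|\xi'_{-m}-X_{-m}|-|\xi_{-m}-\xi'_{-m}|\,\big]\Big).
\end{aligned}$$
The bracket is the energy score (Gneiting and Raftery, 2007), which Bouchacourt et al. (2016) used to train conditional generators. Its divergence is
$$\mathcal E(Q,Q')=-\iint|x-x'|\,d(Q-Q')(x)\,d(Q-Q')(x').$$
This is a squared Hilbert norm of $Q-Q'$, and it vanishes only if $Q=Q'$ (Székely and Rizzo, 2013). On a compact set, $\sqrt{\mathcal E}$ therefore metrizes weak convergence. Also $\mathcal E\le2W_1$, where $W_1$ is the Wasserstein distance. Define
$$\mathsf d(K,K')^2=\frac1M\sum_m\mathbb E\,\mathcal E\big(K_m(\cdot|X_m),K'_m(\cdot|X_m)\big),\qquad\Delta=\operatorname{diam}\mathcal X.$$

**Theorem 3.**

*(a) For every $P$, surjective or not, and all continuous $\ell_m$, the objective $L^{(1)}$ has a deterministic optimal sequence.*

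*(b) Let $P^\circ$ be surjective with a common label, and let $K^\circ_m$ be its conditional law of $X_{-m}$ given $X_m$. Train on $P=(1-\varepsilon)P^\circ+\varepsilon P'$, where $P'$ is any law with the same marginals. For every $M\geq 2$, every optimal sequence for $L^{(2)}$ satisfies*
$$\limsup\mathsf d(K,K^\circ)\le2\varepsilon\sqrt{2\Delta},\qquad\limsup\frac1M\sum_mU_m\le2\lambda\Delta\varepsilon^2 .$$

(Proof) (a) Put $c_m(x_m,\xi_{-m})=\mathbb E[\ell_m(X,\xi_{-m})|X_m=x_m]$. The map $T\mapsto\int c_m\,dT$ is weakly continuous on laws with $m$-th marginal $P_m$. To see this, approximate $x_m\mapsto c_m(x_m,\cdot)$ by continuous maps in $L^1(P_m;C(\mathcal X_{-m}))$.

By compactness and lower semicontinuity,
$$\frac1M\sum_m\Big(\mathrm{KL}(R_m\|R)+\int c_m\,dR_m\Big)$$
attains its minimum over the configurations of Lemma 1(c). Up to a constant, $-L^{(1)}$ equals $\frac1M\sum_m(U_m+\int c_m\,dT_m)$. By Lemma 1, no sequence asymptotically beats that minimum, and a deterministic family attains it.

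(b) Let $K^P$ denote the conditional laws under $P$. Up to a constant,
$$-L^{(2)}=\frac1M\sum_mU_m+\lambda\,\mathsf d(K,K^P)^2 .$$
Since the marginals agree, $K^P=(1-\varepsilon)K^\circ+\varepsilon K^{P'}$. Hence $\mathsf d(K^\circ,K^P)\le\varepsilon\sqrt{2\Delta}$.

Apply Lemma 3 of App. B with the classes as types, $\tau_m=Y_m$, and $\alpha$ the class law. It gives models with $U_m\to0$ and $\mathsf d(K,K^\circ)\to0$. Every optimal sequence therefore satisfies
$$\frac1M\sum_mU_m+\lambda\,\mathsf d(K,K^P)^2\le2\lambda\Delta\varepsilon^2+o(1).$$
Both claims follow from $U_m\ge-o(1)$ and the triangle inequality. ∎

The propriety of the energy score is classical. The point of (b) is that diagonal Gaussian experts can optimize this score and all unimodal ELBOs at once. At $\varepsilon=0$, the conditional law of each input is recovered, in the sense of $\mathsf d$, and no unimodal fit is lost. This holds with two modalities, and also when all class means coincide.

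## 3 Examples

**Two modalities.** Let $T$ be any coupling of $P_1$ and $P_2$. Draw $\xi\sim T$ and put $H=(A_2(\xi_2),A_1(\xi_1))$. This law is admissible, with $\Gamma=0$ and $T_1=T_2=T$. So every coupling is an optimal limit. With a common label and two equally likely classes, one optimal limit always generates the wrong class. App. C extends the coupling statement to data without labels.

**A coarse label.** Call modality 1 *isolated* if no grid point is used both by it and by another modality. In that case every law $T$ on $\mathcal X$ with first marginal $P_1$ is an optimal limit of $T_1$. Indeed, start from a canonical law. At each $h$ used by modality 1, draw $\xi$ from $T(\cdot|A_1(\xi_1)=h_{-1})$ instead. This preserves (3), and (4) gives $T_1=T$.

Now let $M\ge3$. Let modalities $2,\dots,M$ share a fine label, and let modality 1 carry only a coarser function of it. Suppose that in each modality $n\ge2$, no coarse class mean equals a fine class mean. Modalities 1 and $l$ then disagree on every coordinate $n\notin\{1,l\}$, so modality 1 is isolated. The objective places no constraint on what the coarse label generates.

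**Mispaired data.** The next result locates the noise level at which the guarantee of Theorem 2 is lost.

**Corollary 1.** *Let $M\ge3$ and let $P^\circ$ be surjective with a common label. Suppose that in each modality the class means differ from one another and from the overall mean. Train MMVAE+ on*
$$(1-\varepsilon)P^\circ+\varepsilon\,P^\circ_1\otimes P^\circ_{-1},\qquad\varepsilon=\varepsilon(\sigma)\to0 .$$
*If $\varepsilon/\sigma\to0$, every optimal limit has the class-conditional laws of $P^\circ$. If $\varepsilon/\sigma\to\infty$, every law on $\mathcal X$ with first marginal $P_1^\circ$ is an optimal limit of $T_1$.*

(Proof) The $U_m$ do not depend on $\varepsilon$, and Lemma 3(d) holds uniformly in $\varepsilon$. Write $b_n(y)$ for the class means and $\bar b_n$ for the overall mean. For an input of class $y$,
$$A_{mn}=\begin{cases}(1-\varepsilon)b_n(y)+\varepsilon\bar b_n,&1\in\{m,n\},\\ b_n(y),&\text{otherwise.}\end{cases}$$

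Suppose $\varepsilon/\sigma\to0$. By Minkowski's inequality, each $\sqrt{V_m}$ differs by $o(1)$ from its value under $P^\circ$. Comparison with the models of Lemma 1(b) for $P^\circ$ shows that an optimal sequence has $U_m\to0$ and $V_m\to0$ under both laws. Lemma 1(a) then gives a configuration of cost zero for $P^\circ$, and Theorems 1 and 2 apply.

Suppose $\varepsilon/\sigma\to\infty$. For small $\varepsilon$, the grids $\mathcal H$ and laws $\nu_m$ can be identified with one another. Distinct points of each $\mathcal H_n$ are at least a constant times $\varepsilon$ apart. The spacing enters the proof of Theorem 1 only through (5) in App. A, whose right side is $O(\sigma^2/\varepsilon^2)\to0$. Lemma 3 allows the grid values to depend on $\sigma$. Thus (4) still describes the optimal limits, and modality 1 is isolated. ∎

This also bears on the concern of Wolff et al. about data augmentation. Augmenting each modality independently keeps the guarantee of Theorem 2, provided that the labels, the density assumption and the distinctness of class means are preserved. An augmentation that occasionally returns an unrelated sample can destroy it.

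**An invented dependence.** Every optimal limit can be wrong. Let $S_1,S_2,S_3$ be independent fair bits. Let modality $m\in\{1,2,3\}$ carry the two bits other than $S_m$, with class mean equal to their sum times a vector $v_m\neq0$.

The uniform law on $\mathcal H=\prod_n\{\frac12v_n,\frac32v_n\}$ has $\Gamma=0$. Every admissible law therefore satisfies $A_{12}(\xi_1)=H_2=A_{32}(\xi_3)$. But $A_{12}=(S_3+\frac12)v_2$ and $A_{32}=(S_1+\frac12)v_2$. So every optimal limit copies bit $S_3$ of the input $X_1$ into bit $S_1$ of the generated third modality. In the data, these bits are independent.

## 4 Conclusion

Private latents can overcome the collapse to class means, but MMVAE+ still links modalities only through conditional means. With several classes, this identifies the class-conditional distributions only when at least three modalities carry exactly the same label. A two-sample score recovers the variation for each input, works with two modalities, and has error linear in the mispairing rate.

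These results concern population objectives without importance weighting, Gaussian decoders of unlimited capacity, and the limit $\sigma\to0$. They do not say which optimum gradient descent selects. MMVAE+ does produce coherent samples on two-modality benchmarks, and explaining this will require an ingredient outside our setting, such as the inductive bias of the networks.

## A No encoder can beat the cost of a configuration

This appendix uses no property of the encoders or of the auxiliary distributions, and only the product form of the prior. App. B uses only the Gaussian class of §2. All our results therefore also hold for larger classes, for example with learned product priors or hierarchical encoders $q_m(w_m|x_m,g)$.

**Lemma 2.** *Let $\bar q_m$ be the law of $u=(g,w_m)$ under encoder $m$ and the data. Uniformly over models, as $\sigma\to0$,*
$$\mathrm{KL}(\bar q_m\|p)\le U_m+o(1),\qquad\mathbb E|X_m-\mu_m(u)|^2\le4\sigma^2\Big(U_m+\frac{k_m}2\log2+o(1)\Big).$$

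(Proof) Drop the index $m$ and assume $U<\infty$. Put
$$\varphi_\sigma(v)=(2\pi\sigma^2)^{-k/2}e^{-|v|^2/2\sigma^2},\qquad Z_\sigma=\sup_v\int_{\mathcal M}\varphi_\sigma(x-v)\,d\mathrm{vol}(x).$$
We first show that $\limsup Z_\sigma\le1$. Fix $\eta>0$. By compactness there is $r>0$ with the following property. The part of $\mathcal M$ in any ball of radius $r$ lies on the graph, over a $k$-plane, of a $C^1$ map with derivative of norm at most $\eta$.

Projection onto that plane does not increase distances, and the graph has Jacobian at most $(1+\eta^2)^{k/2}$. So the integral over $|x-v|\le r$ is at most $(1+\eta^2)^{k/2}$. The rest of the integral is $O(\sigma^{-k}e^{-r^2/2\sigma^2})$. Letting $\eta\to0$ proves the claim.

Let $p^*(x|u)$ be the conditional density of the datapoint given its code. We have
$$\mathbb E\,\mathrm{KL}(q(u|X)\|p)=\mathrm{KL}(\bar q\|p)+I(X;u),\qquad I(X;u)-\operatorname{Ent}(X)=\mathbb E\log p^*(X|u).$$
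Jensen's inequality then gives the first bound:
$$U=\mathrm{KL}(\bar q\|p)+\mathbb E\log\frac{p^*(X|u)}{\varphi_\sigma(X-\mu(u))}\ge\mathrm{KL}(\bar q\|p)-\log Z_\sigma .$$
For the second, substitute $\varphi_\sigma(v)=2^{k/2}e^{-|v|^2/4\sigma^2}\varphi_{\sqrt2\sigma}(v)$ before applying Jensen's inequality. This gives
$$U\ge\frac{\mathbb E|X-\mu(u)|^2}{4\sigma^2}-\frac k2\log2-\log Z_{\sqrt2\sigma}.\qquad∎$$

(Proof of Lemma 1(a)) Put $\xi_n=\mu_n(g,w_n)$. Let $H_n$ be a point of $\mathcal H_n$ nearest to $\mu_n(g,\tilde w_n)$, with independent $\tilde w_n\sim r_n$.

Let $R^\sigma$ be the law of $(H,\xi)$ when $g$ and all $w_n$ follow the prior. Let $R^\sigma_m$ be its law when $(g,w_m)$ follows $\bar q_m$ instead. By data processing and Lemma 2,
$$\mathrm{KL}(R^\sigma_m\|R^\sigma)\le U_m+o(1).$$
Pass to a subsequence that realizes the lower limit and along which all these laws converge on the compact set $\mathcal H\times\mathcal X$. Call the limits $R$ and $R_m$. Joint lower semicontinuity of KL gives the bound on the cost.

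Each $U_m$ and $V_m$ is bounded. Under encoder $m$, Lemma 2 gives $\mathbb E|X_m-\xi_m|^2\to0$. Let $\zeta>0$ be a lower bound on the distance between distinct points of every $\mathcal H_n$. Markov's inequality gives
$$\Pr(H_{-m}\ne A_m)\le8\sigma^2V_m/\zeta^2\to0.\tag{5}$$
So the limits form a configuration, and $T_m$ converges to the $\xi$-marginal of $R_m$. Omitting $H$ proves the corresponding half of (c). ∎

## B Diagonal Gaussian experts attain every configuration

The low-noise limit and the use of distribution functions to fit a Gaussian prior follow Dai and Wipf (2019). Replacing a random assignment by a partition of an atomless space is the purification idea of Dvoretzky et al. (1951).

**Lemma 3.** *Let $\alpha$ be a strictly positive law on a finite set of types. Let $\tau_m$ be measurable maps from $\mathcal M_m$ to the types, and let $\gamma_m$ be the law of $\tau_m(X_m)$. Put $Q_{m,t}=P_m(\cdot|\tau_m=t)$ if $\gamma_m(t)>0$, and let $Q_{m,t}$ be any point mass in $\mathcal X_m$ otherwise. Let $h_m(t)\in\mathcal X_m$ be arbitrary, possibly depending on $\sigma$. There are models such that, as $\sigma\to0$:*

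*(a) $\limsup U_m\le\mathrm{KL}(\gamma_m\|\alpha)$;*

*(b) under encoder $m$, $\Pr\big(\mu_n(g,\tilde w_n)\ne h_n(\tau_m(X_m))\big)=o(\sigma^2)$ for $n\neq m$;*

*(c) $\mathbb E\,W_1\big(K_m(\cdot|X_m),\bigotimes_{n\ne m}Q_{n,\tau_m(X_m)}\big)\to0$;*

*(d) for each constant $c$, $\mathrm{JS}\to\log M$ uniformly over $P\le c\bigotimes_mP_m$.*

(Proof) We use two small parameters $\eta$ and $\delta$. For fixed values of these, we prove (b) and (d) exactly. We prove (a) and (c) up to errors that vanish as $\delta\to0$ and then $\eta\to0$. Letting the parameters decrease slowly enough with $\sigma$ completes the proof. We drop $m$ when treating a single modality.

*Cubes.* Cover $\mathcal M$ by finitely many $C^1$ charts $\psi_i$, defined on open balls $O_i\subset\mathbb R^k$ and with values in the decoder's range. Rescaled graph parametrizations make each chart 1-Lipschitz with Jacobian at least $1-\eta$. Partition $\mathcal M$ into Borel sets, the $i$-th contained in the image of a compact subset of $O_i$. This writes $X=\psi_i(s)$ for a random pair $(i,s)$.

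Let $C$ be the dyadic cube of side $\delta$ containing $s$, and put $j=(i,C)$. Let $C^+$ be the concentric closed cube of side $(1+\eta)\delta$. For small $\delta$ it lies in $O_i$.

Both $\tau$ and $i$ are functions of $X$. The density of $(\tau,i,s)$ at its realized value is therefore the data density times the Jacobian. So its entropy is at most $\operatorname{Ent}(X)-\log(1-\eta)$. This density is bounded and compactly supported, and its dyadic averages converge to it almost everywhere. Writing $p_{t,j}$ for the probabilities of $(\tau,j)$, bounded convergence gives
$$\limsup_{\delta\to0}\Big(k\log\delta-\sum_{t,j}p_{t,j}\log p_{t,j}\Big)\le\operatorname{Ent}(X)-\log(1-\eta).\tag{6}$$

*Decoder.* Choose $k$ active coordinates $u_1,\dots,u_k$ of $(g,w)$. Let $u_1$ be the first coordinate of $g$ and $u_2$ the first coordinate of $w$. Let $\Phi$ be the standard normal distribution function, applied coordinatewise.

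Partition $(0,1)$ into intervals $I_t$ of length $\alpha(t)$, using the same partition for all modalities. Say that $g$ has type $t$ if $\Phi(u_1)\in I_t$. If $\gamma(t)=0$, the decoder outputs the atom of $Q_t$ on this type.

Otherwise partition $(0,1)$ into intervals $I'_{t,j}$ of length $p_{t,j}/\gamma(t)$, omitting pairs of probability zero. Put
$$D_{t,j}=I_t\times I'_{t,j}\times(0,1)^{k-2},\qquad\operatorname{vol}D_{t,j}=p_{t,j}\,\alpha(t)/\gamma(t).$$
Let $\Lambda_{t,j}$ be the coordinatewise increasing affine map from the closure of $D_{t,j}$ onto $C^+$. Put $F=\Lambda_{t,j}\circ\Phi$, with coordinate functions $F_l$. When $\Phi(u)\in D_{t,j}$, the decoder outputs $\psi_i(F(u))$.

*Switch.* Override this rule when $|u_2|\le\sigma^4$, and output $h(t)$ there, where $t$ is the type of $g$. Take $r=\mathcal N(0,\sigma^{10}I)$.

*Encoder.* For an input with $(\tau,j,s)$ as above, the active coordinates have mean $\bar u=F^{-1}(s)$ and standard deviations $\sigma/F_l'(\bar u_l)$. The other coordinates are standard normal. On the null set of remaining inputs, use the prior.

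Since $s\in C$, the point $\Phi(\bar u)$ stays in a compact subset of the interior of $D_{\tau,j}$. The code therefore leaves this box with probability exponentially small in $\sigma^{-2}$. It triggers the switch with probability $O(\sigma^3)$.

*Proof of (a).* The charts are 1-Lipschitz, $F$ has bounded second derivatives, and all outputs are bounded. Hence
$$\mathbb E|X-\mu|^2\le k\sigma^2+o(\sigma^2).$$
Moreover,
$$\prod_lF_l'(\bar u_l)=\frac{\operatorname{vol}C^+}{\operatorname{vol}D_{\tau,j}}\,(2\pi)^{-k/2}e^{-|\bar u|^2/2}.$$
The Gaussian KL divergence from encoder to prior is thus
$$\sum_l\Big(\log\frac{F_l'(\bar u_l)}{\sigma}+\frac{\bar u_l^2-1}2\Big)+O(\sigma^2)=\log\frac{\operatorname{vol}C^+}{\operatorname{vol}D_{\tau,j}}-\frac k2\log(2\pi\sigma^2)-\frac k2+O(\sigma^2).$$
Adding the terms of $U$ gives
$$U\le k\log\big((1+\eta)\delta\big)-\sum_{t,j}p_{t,j}\log p_{t,j}+\mathrm{KL}(\gamma\|\alpha)-\operatorname{Ent}(X)+o(1).$$
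Now (6) yields (a).

*Proof of (b).* Under encoder $m$, the type of $g$ is $\tau_m(X_m)$, and $\tilde w_n$ triggers the switch. Both hold except with probability exponentially small in $\sigma^{-2}$.

*Proof of (c).* Fix $g$ of type $t$, and draw $w_n$ from the prior. It triggers the switch with probability $O(\sigma^4)$. Apart from this event, the output has law $Q_{n,t}$ if $\gamma_n(t)=0$.

If $\gamma_n(t)>0$, then $w_n$ selects $j$ with probability $p_{t,j}/\gamma_n(t)$, and the output lies in $\psi_i(C^+)$. This set also contains the datapoints with index $j$. So the output law is within $(1+\eta)\delta\sqrt{k_n}+O(\sigma^4)$ of $Q_{n,t}$ in $W_1$, uniformly in $g$. The outputs are independent given $g$, and $g$ has type $\tau_m(X_m)$ with probability tending to one.

*Proof of (d).* The quantity $\log M-\mathrm{JS}$ is the conditional entropy of a uniformly chosen expert, given its sample $g$ and given $X$. For each expert, the mean $\bar u_1$ does not depend on $\sigma$ and has an atomless law. Under $\bigotimes_mP_m$, the $M$ means are therefore almost surely distinct.

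The variances of $u_1$ tend to zero, so the expert can be identified from $g$ with vanishing error. By Fano's inequality and bounded convergence, the conditional entropy tends to zero under $\bigotimes_mP_m$. Under $P$ it is at most $c$ times as large. ∎

(Proof of Lemma 1(b)) Partition each $\mathcal X_m$ into finitely many Borel cells of diameter at most $\delta'$. Take as types the tuples $t=(h,E_1,\dots,E_M)$, consisting of a grid point and one cell per modality, that have positive $R$-mass.

Let $\alpha$ and $\gamma_m$ be the laws of the type under $R$ and $R_m$. Finite cost ensures that $\gamma_m$ is carried by these types. Data processing gives $\mathrm{KL}(\gamma_m\|\alpha)\le\mathrm{KL}(R_m\|R)$.

By the definition of a configuration,
$$\sum_{t:\ h_{-m}=a,\ E_m=E}\gamma_m(t)=P(A_m=a,\ X_m\in E).$$
Since $P_m$ is atomless, we can split each event on the right into sets with the masses on the left. This defines a map $\tau_m$ with law $\gamma_m$. Almost surely, its value satisfies $h_{-m}=A_m$ and $X_m\in E_m$.

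Apply Lemma 3 with $h_m(t)=h_m$, placing each default point mass in $E_m$. Part (a) bounds $U_m$, and part (b) gives $V_m\to0$. Surjective data satisfy $P\le c\bigotimes_mP_m$ for some $c$, so part (d) gives $\mathrm{JS}\to\log M$.

Each $Q_{n,t}$ is carried by the cell $E_n$. By part (c), $T_m$ converges to $\sum_t\gamma_m(t)\bigotimes_nQ_{n,t}$. This law is within $\delta'\sqrt M$ in $W_1$ of the $\xi$-marginal of $R_m$. Part (c) also gives
$$\limsup\mathbb E\operatorname{tr}\operatorname{Cov}K_m(\cdot|X_m)\le M\delta'^2.$$
Letting $\delta'\to0$ slowly proves Lemma 1(b). Omitting $h$ from the types proves the rest of Lemma 1(c). ∎

## C Two modalities also fail without labels

**Proposition 1.** *Let $M=2$, $P\le c\,P_1\otimes P_2$ and $\dim g\ge\max(k_1,k_2)$. Suppose that each $A_m$ extends to a $C^1$ map on $\mathbb R^{d_m}$. Then $(T,T)$ is an optimal limit of MMVAE+ for every coupling $T$ of $P_1$ and $P_2$.*

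(Proof) Let $n$ denote the modality other than $m$. The vector $X'_m=(X_m,A_m)$ has a bounded density on the graph of $A_m$ over the data manifold.

Treat $\tilde w_n$ as a further latent whose prior and encoder are both $r_n$. Let $U'_m$ be defined like $U_m$, for the data $X'_m$ and the decoder $(\mu_m(g,w_m),\mu_n(g,\tilde w_n))$. Then $U_m+V_m$ equals $U'_m$ up to a constant. Lemma 2 gives $U_m'\ge-o(1)$. By (2), any sequence with $U'_m\to0$ and $\mathrm{JS}\to\log2$ is therefore optimal.

Take as types the pairs of cells of diameter at most $\delta'$ with positive $T$-mass, and let $\alpha$ give these masses. As in App. B, choose $\tau_m$ with law $\alpha$ such that $X_m$ lies in the $m$-th cell of its type.

Run the construction of Lemma 3 for $X'_m$, without the switch and with all active coordinates in $g$. Choose the charts with values in $\mathcal X_m\times\mathcal X_n$. The proofs of (a) and (d) are unchanged, and the decoder is a map $g\mapsto(\hat x_m(g),\hat a_m(g))$.

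Let $\mu_m(g,w)=\hat a_n(g)$ if the first coordinate of $w$ has modulus at most $\sigma^4$, and let $\mu_m(g,w)=\hat x_m(g)$ otherwise. With $r_m=\mathcal N(0,\sigma^{10}I)$, this switch errs with probability $o(\sigma^2)$. Hence $U_m'\to0$ and $\mathrm{JS}\to\log2$.

Finally, $\hat x_m(g)$ lies within $o(1)$ of the $m$-th cell of the type of $g$. So $T_1$ and $T_2$ are asymptotically within $\delta'\sqrt2$ of $T$ in $W_1$. Letting $\delta'\to0$ slowly completes the proof. ∎
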